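\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\inner[2]{\langle}{\rangle}{#1,#2}

\title{On the Banach spaces in which a Hessian-free inequality is equivalent to Lipschitz continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a real Hilbert space, a function has an $L$-Lipschitz continuous Hessian exactly when its gradient satisfies a Jensen-type inequality with the same constant $L$.
We show that every real Banach space on which this equivalence holds, with the same constant, is isomorphic to a Hilbert space, and that the Banach--Mazur distance is bounded by a universal constant.
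The space need not be isometric to a Hilbert space: the $\ell_1$-sum of two Hilbert spaces is an example.
The conclusion also fails as soon as a factor $1+\eps$ may be lost in $L$.
The proof combines a rigidity property of cubic forms, a topological obstruction and Kwapie\'n's theorem.
\end{abstract}

\section{Introduction}

First-order methods for nonconvex minimization can exploit a Lipschitz continuous Hessian without ever evaluating it \cite{CDHS}.
Marumo and Takeda \cite{MT} do so through the \emph{Hessian-free inequality}
\begin{equation}\label{eq:free}
\norm[\Big]{f'\Big(\sum_{i=1}^n\lambda_ix_i\Big)-\sum_{i=1}^n\lambda_if'(x_i)}
\le\frac L2\sum_{1\le i<j\le n}\lambda_i\lambda_j\norm{x_i-x_j}^2,
\end{equation}
required for all points $x_1,\dots,x_n$ and all weights $\lambda_i\ge0$ with sum one.
Bo\c{t}, Dao, Liu, Louren\c{c}o and Marumo proved that on Hilbert spaces this inequality loses no information.

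\begin{theorem}[{\cite[Theorem 1 and Corollary 1]{BDLLM}}]\label{thm:source}
A continuously differentiable function $f$ on a real Hilbert space satisfies \eqref{eq:free} if and only if it is twice differentiable and $f''$ is $L$-Lipschitz continuous.
\end{theorem}

They ask whether their result extends to more general settings.
Their main theorem allows an arbitrary continuous map $F$, with values in a reflexive space, in place of $f'$.
In that generality the constant can be preserved only on Hilbert spaces.
Indeed, for $F(x)=B(x,x)$ it requires $\norm B=\sup_{\norm x\le1}|B(x,x)|$ for every bounded symmetric bilinear form $B$, and this characterizes real inner product spaces (Ben\'itez and Sarantopoulos \cite{BS}; see also \cite[Theorem 6.1]{BAJN}).
This test does not apply when $F$ must be a derivative, which leaves the following question.
\begin{quote}
On which Banach spaces is \eqref{eq:free} equivalent to the $L$-Lipschitz continuity of the Hessian?
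\end{quote}
We answer it up to isomorphism.

All spaces are real, derivatives are Fr\'echet derivatives, and the left-hand side of \eqref{eq:free} uses the dual norm.
For $c\ge1$, we say that a Banach space $X$ has property $(E_c)$ if, for every $L>0$, each continuously differentiable $f\colon X\to\R$ satisfying \eqref{eq:free} is twice differentiable with $cL$-Lipschitz continuous Hessian.

\begin{theorem}\label{thm:main}
There is a universal constant $K$ such that every Banach space with property $(E_1)$ has Banach--Mazur distance at most $K$ from a Hilbert space.
On every Banach space that is not within distance $K$ of a Hilbert space, $(E_1)$ fails already for a continuous cubic form.
\end{theorem}

The next result shows that isomorphism cannot be strengthened to isometry, and that $(E_1)$ cannot be weakened to $(E_{1+\eps})$.

\begin{theorem}\label{thm:examples}
\begin{enumerate}[$(i)$]
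\item On every Banach space, an $L$-Lipschitz continuous Hessian implies \eqref{eq:free}. Every Banach space has $(E_2)$, and $\ell_1^3$ fails $(E_c)$ for $c<2$.
\item If $H_1,H_2$ are Hilbert spaces, then $H_1\oplus H_2$ with the norm $\norm{x_1}+\norm{x_2}$ has $(E_1)$.
\item For $1<p<\infty$, the space $\ell_p$ has $(E_c)$ with $c=2^{|1-2/p|}$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:source} and \ref{thm:main} give a characterization of Hilbertian spaces.

\begin{corollary}
A Banach space has an equivalent norm for which \eqref{eq:free} is equivalent to the $L$-Lipschitz continuity of the Hessian, for all continuously differentiable $f$ and all $L>0$, if and only if it is isomorphic to a Hilbert space.
\end{corollary}

Theorem \ref{thm:examples} is elementary.
For the first-order Taylor remainder, the analogous factor $2$ and its sharpness appear in \cite{BAJN,WW}.
The work lies in Theorem \ref{thm:main}, which concerns spaces on which every symmetric trilinear form $T$ has norm $\sup_{\norm x,\norm y\le1}|T(x,x,y)|$.
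The closest earlier result we know is due to Dimant, Galicer and Rodr\'iguez \cite[Theorem 3.1]{DGR}.
They consider the bilinear identity above on \emph{complex} spaces, where it also has non-Hilbert examples, and show that it forces type $2-\eps$ and cotype $2+\eps$ for all $\eps>0$.
Lemma \ref{lem:exponents} below is the counterpart of that statement in our setting.
Such a bound does not imply isomorphism to a Hilbert space, and the main step here is to remove the $\eps$.

\section{Proof of Theorem \ref{thm:examples}}

For a bounded symmetric trilinear form $T$ on $X$, put $[T]\coloneqq\sup_{\norm x,\norm y\le1}|T(x,x,y)|$.

\begin{lemma}\label{lem:cubic}
If $X$ has $(E_c)$, even just for continuous cubic forms, then $\norm T\le c[T]$ for every such $T$.
Conversely, suppose that each finite subset of $X$ lies in a finite-dimensional subspace on which all symmetric trilinear forms satisfy $\norm T\le c[T]$.
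Then $X$ has $(E_c)$.
\end{lemma}
\begin{proof}
For $f(x)=T(x,x,x)/6$, the vector inside the norm in \eqref{eq:free} equals
\[
-\tfrac12\textstyle\sum_{i<j}\lambda_i\lambda_jT(x_i-x_j,x_i-x_j,\cdot).
\]
So \eqref{eq:free} holds with $L=[T]$, while the Lipschitz constant of $f''$ is $\norm T$.

For the converse, let $F=f'$ satisfy \eqref{eq:free}.
Restrict $f$ to one of the given subspaces and mollify it there.
The resulting smooth function $g$ still satisfies \eqref{eq:free}.
Testing at $x\pm th$ and letting $t\to0$ gives $[g'''(x)]\le L$, hence $\norm{g'''(x)}\le cL$.
We integrate twice and remove the mollification.
Since the subspace may contain any four given vectors, we obtain
\begin{equation}\label{eq:mixed}
\norm{F(x+h+k)-F(x+h)-F(x+k)+F(x)}\le cL\norm h\norm k\quad\forall x,h,k\in X.
\end{equation}
By \eqref{eq:free} with $n=2$, the quotients $D_t=(F(x+th)-F(x))/t$ satisfy $\norm{D_s-D_t}\le\frac L2|s-t|\norm h^2$ for $s,t>0$.
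Thus $A_xh\coloneqq\lim_{t\downarrow0}D_t$ exists and
\[
\norm{F(x+h)-F(x)-A_xh}\le\tfrac L2\norm h^2.
\]
The map $A_x$ is positively homogeneous, additive by \eqref{eq:mixed}, and bounded because $F$ is continuous.
Hence $A_x=F'(x)$, and \eqref{eq:mixed} gives $\norm{A_{x+k}-A_x}\le cL\norm k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
Suppose that $f''$ is $L$-Lipschitz continuous, and fix a unit vector $k$.
As a function of $\lambda$ in the simplex,
\[
\textstyle\big(f'(\sum_i\lambda_ix_i)-\sum_i\lambda_if'(x_i)\big)k-\frac L2\sum_{i<j}\lambda_i\lambda_j\norm{x_i-x_j}^2
\]
is convex along each direction $e_i-e_j$.
Indeed, along this direction the derivative of the first part is $L\norm{x_i-x_j}^2$-Lipschitz, and the second derivative of the second part is $L\norm{x_i-x_j}^2$.
Moving along such directions, we can reduce the support of $\lambda$ to one index without decreasing the function.
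It vanishes at the vertices, so \eqref{eq:free} follows.

For the remaining assertions we use Lemma \ref{lem:cubic}.
For unit vectors $x,y,z$, polarization gives
\[
|T(x,y,z)|\le\tfrac14\big(\norm{x+y}^2+\norm{x-y}^2\big)[T].
\]
The factor in front of $[T]$ is always at most $2$, and in $\ell_p$ it is at most $2^{|1-2/p|}$ by Clarkson's inequality \cite{Cl}.
On $\ell_1^3$, the third derivative $T$ of $x_1x_2x_3$ has $\norm T=1$ and $[T]=1/2$.
This proves $(i)$ and $(iii)$.

For $(ii)$ we may assume that $H_1,H_2$ are finite-dimensional.
Then $T$ attains its norm at three extreme points $x,y,z$ of the unit ball, and these lie in $H_1\cup H_2$.
Two of them, say $x,y$, lie in the same $H_i$.
The symmetric bilinear form $T(\cdot,\cdot,z)$ on $H_i$ attains its norm at a pair $(u,u)$, so $\norm T=[T]$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first state the two results from Banach space theory on which the proof rests.
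Let $g_i$ be independent standard Gaussian variables.
The Gaussian type $2$ and cotype $2$ constants $\tau(Y)$ and $\gamma(Y)$ are the least numbers such that, for all finite families in $Y$,
\[
\textstyle\gamma(Y)^{-2}\sum_i\norm{y_i}^2\le\E\norm{\sum_ig_iy_i}^2\le\tau(Y)^2\sum_i\norm{y_i}^2 .
\]

\begin{theorem}[Kwapie\'n \cite{Kw}; see {\cite[Chapter 3]{Pi}}]\label{thm:kw}
If $\tau(Y)$ and $\gamma(Y)$ are finite, then $Y$ has Banach--Mazur distance at most $\tau(Y)\gamma(Y)$ from a Hilbert space.
\end{theorem}

\begin{theorem}[Maurey--Pisier and Krivine; see {\cite[Chapter 13]{MS}}]\label{thm:mp}
Let $s$ be the supremum of the types, or the infimum of the cotypes, of an infinite-dimensional Banach space.
Then the space contains $(1+\eps)$-isomorphic copies of $\ell_s^n$ for all $n$ and $\eps>0$.
\end{theorem}

Call a nonempty compact set $Z=-Z$ in a finite-dimensional space \emph{diagonal} if, for every symmetric trilinear form $T$,
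\[
\max_{x,y,z\in Z}T(x,y,z)=\max_{u,v\in Z}T(u,u,v).
\]
Convex hulls, linear images and Hausdorff limits of diagonal sets are diagonal.
Let $\cY$ be the class of finite-dimensional normed spaces $Y$ whose dual unit ball $B_{Y^*}$ is diagonal.
It is closed under taking subspaces and Banach--Mazur limits.
We will bound $\tau$ and $\gamma$ on $\cY$ by studying the duality map
\[
J(\xi)\coloneqq\{x\in Y^*\mid\inner x\xi=\norm x^2=\norm\xi^2\},\qquad\xi\in Y.
\]
The letters $C,c$ denote positive universal constants that may change from line to line.

The first lemma says that $J$ takes few values near any point.

\begin{lemma}\label{lem:caps}
There is a universal $\theta\in(0,1]$ such that the following hold for $Y\in\cY$.
\begin{enumerate}[$(i)$]
\item Every proper exposed face of $B_{Y^*}$ is a segment or a point.
\item If $\norm{\xi_0}\le1$ and $0<\eps\le1$, then $\bigcup_{\norm{\xi-\xi_0}\le\eps}J(\xi)$ is covered by at most $C\eps^{-2}$ balls of radius $C\eps^\theta$ with centres in this set.
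\end{enumerate}
\end{lemma}
\begin{proof}
The proof has three parts.

\paragraph{(1) A planar obstruction.}
We claim that for each convex body $D\subset\R^2$ there is a symmetric function $P$ on $(\R^2)^3$, affine in each variable, with
\begin{equation}\label{eq:gap}
\max_{D^3}P>\max_{u,v\in D}P(u,u,v).
\end{equation}
Assume that the ellipse of least area containing $D$ is the unit disc.
By John's theorem, the contact points span $\R^2$ and have $0$ in their convex hull.
So there are contact points $a,b,c$ such that either $0$ is interior to their triangle, or $c=-a$ and $b\ne\pm a$.
Put $s=a+b+c$ and
\[
P(a_1,a_2,a_3)=|a_1|^2+|a_2|^2+|a_3|^2-|a_1+a_2+a_3-s|^2 .
\]
This function is affine in each variable, and its maximum on $D^3$ is $3$.
The equality $P(u,u,v)=3$ requires $|u|=|v|=1$ and $2u+v=s$.

In the first case $s$ is the orthocentre of an acute triangle, so $|s|<1\le|2u+v|$ and \eqref{eq:gap} holds.
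In the second case $s=b$, and the equality forces $(u,v)=(b,-b)$.
Take a linear $l$ with $l(a)=1$ and $l(b)=0$, and put $P_t=P-t\sum_{i<j}l(a_i)l(a_j)$.
Then $P_t(a,b,c)=3+t$, whereas $\max_{u,v\in D}P_t(u,u,v)\le3+o(t)$ as $t\downarrow0$.
So $P_t$ satisfies \eqref{eq:gap} for small $t$.

\paragraph{(2) Caps have small area.}
Let $Z\subset[-1,1]\times[-1,1]^2$ be a convex diagonal set containing $(1,0)$.
For $0<t\le\frac12$, consider the convex set
\[
D(t)=\{a/s\mid(s,a)\in Z,\ s\ge1-t\},
\]
whose area $|D(t)|$ is at most $16$.
We claim that $|D(t)|\le32t^{1/k}$ for some universal $k$.

Otherwise, for each $k$ there are $Z_k$ and $t$ violating this bound.
Let $t_k$ maximize $|D_k(t')|t'^{-1/k}$ over $t'\in[t,\frac12]$.
Then $t_k\le2^{-k}$ and
\[
|D_k(\lambda t_k)|\le\lambda^{1/k}|D_k(t_k)|\qquad(1\le\lambda\le1/(2t_k)).
\]
After a linear change of the variable $a$, the set $D_k(t_k)$ contains $0,e_1,e_2$ and lies in $[-1,1]^2$.
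Comparing areas gives $D_k(\lambda t_k)\subset8\lambda^{1/k}[-1,1]^2$.
Taking midpoints with $\pm(1,0)$, we deduce
\begin{equation}\label{eq:growth}
|a|\le C(1+\lambda)^{1/k}\quad\text{whenever }(s,a)\in Z_k,\ |s|=1-\lambda t_k.
\end{equation}
Along a subsequence, $D_k(t_k)$ converges to a convex body $D$.
By the area bound, $D_k(\lambda t_k)\to D$ for each fixed $\lambda\ge1$.

Choose $P$ as in \eqref{eq:gap}, scaled so that the gap is $4$, and put $m=\max_{D^3}P$.
The expression
\[
T_k\big((s_1,a_1),(s_2,a_2),(s_3,a_3)\big)=s_1s_2s_3\big(1+t_kP(a_1/s_1,a_2/s_2,a_3/s_3)\big)
\]
extends to a symmetric trilinear form, whose maximum on $Z_k^3$ is at least $1+t_k(m-3-o(1))$.
This maximum is attained at some $(u_k,u_k,v_k)$.
Let $1-\lambda_kt_k$ be the smaller of the absolute values of the first coordinates of $u_k$ and $v_k$.
By \eqref{eq:growth},
\[
T_k(u_k,u_k,v_k)\le1-\lambda_kt_k+O\big(t_k(1+\lambda_k)^{3/k}\big),
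\]
so $\lambda_k$ is bounded.
After replacing $u_k$ by $-u_k$ if necessary, both first coordinates are positive for large $k$.
Therefore $T_k(u_k,u_k,v_k)\le1+t_k(m-4+o(1))$, a contradiction.

\paragraph{(3) Conclusion.}
Let $\norm\xi=1$ and $x_0\in J(\xi)$, and consider the cap $\{x\in B_{Y^*}\mid\inner x\xi\ge1-t\}$.
Choose $x_1$ in the cap at maximal distance $\rho_1$ from $\operatorname{span}\{x_0\}$.
Then choose $x_2$ in the cap at maximal distance $\rho_2\le\rho_1$ from $\operatorname{span}\{x_0,x_1\}$.
For $i=1,2$, take $\eta_i\in B_Y$ that vanishes on the corresponding span and has $\inner{x_i}{\eta_i}=\rho_i$.
For the image of $B_{Y^*}$ under $(\xi,\eta_1,\eta_2)$, we have $|D(t)|\ge\rho_1\rho_2/2$.
By part (2), the cap lies within $8t^{1/(2k)}$ of a subspace of dimension at most two.
Letting $t\to0$ proves $(i)$.

For $(ii)$ we may assume $\eps\le1/16$.
If $\norm{\xi_0}\le\sqrt\eps$, then the set lies in the ball of radius $2\sqrt\eps$.
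Otherwise each nonzero element $x$ of the set has $x/\norm x$ in the cap of $\xi_0/\norm{\xi_0}$ with $t=2\sqrt\eps$.
In both cases the set is bounded by $2$ and lies within $C\eps^{1/(4k)}$ of a subspace of dimension at most two.
This gives $(ii)$ with $\theta=1/(4k)$.
\end{proof}

The next lemma is the source of rigidity: $J$ has a linear selection on the contact points of any inscribed ellipse.
Its proof starts from the form $\operatorname{Re}(z_1z_2z_3)$, which attains its norm on many triples (compare \cite{CR}).

\begin{lemma}\label{lem:linear}
Let $Y\in\cY$, let $U\colon\R^2\to Y$ be linear, and let $q$ be a quadratic form with $\norm{Up}^2\le q(p)$ for all $p$.
If equality holds on a finite set $F$, then there is a linear map $\Lambda\colon\R^2\to Y^*$ with $\Lambda p\in J(Up)$ for all $p\in F$.
\end{lemma}
\begin{proof}
We again proceed in three parts.

\paragraph{(1) Contact sets are diagonal.}
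Let $Z$ be diagonal, and let $\pi$ be a real-linear map to $\mathbb C$ with $|\pi|\le1$ on $Z$.
We claim that $Z'=Z\cap\{|\pi|=1\}$ is diagonal if it is nonempty.
Let $T$ attain its maximum over $Z'^3$ at $(x,y,z)$.
Put $w=\pi x\,\pi y\,\pi z$ and $T_0(a,b,c)=\operatorname{Re}(\bar w\,\pi a\,\pi b\,\pi c)$.
For $t>0$ there are $u_t,v_t\in Z$ with
\[
(T+tT_0)(u_t,u_t,v_t)\ge T(x,y,z)+t.
\]
Since $T_0\le1$ on $Z^3$, we have $T(u_t,u_t,v_t)\ge T(x,y,z)$.
Moreover $T_0(u_t,u_t,v_t)\to1$ as $t\to\infty$, so all limit points of $u_t$ and $v_t$ lie in $Z'$.
This proves the claim.

\paragraph{(2) Diagonal sets on a cylinder.}
Write points of $\R^3$ as $(p,h)\in\R^2\times\R$, and put $q_0(p,h)=|p|^2$.
Let $Z\subset\{q_0=1\}$ be a diagonal set spanning $\R^3$, and suppose that its nonempty fibres $I_p=\{h\mid(p,h)\in Z\}$ are intervals.
We claim that there is a linear $l$ such that $l(p)$ is an endpoint or the midpoint of each nonempty $I_p$.

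First, let $Z'\subset Z$ be diagonal, and let $\tilde q$ be positive definite with $\tilde q\le1$ on $Z'$.
If $Z'\cap\{\tilde q=1\}$ spans $\R^3$, then it is diagonal.
To see this, take the largest $t$ for which $\tilde q-tq_0$ is positive semidefinite.
This form is nonzero, has rank at most two, and equals $1-t$ on a spanning set.
So $t<1$, and part (1) applies with $|\pi|^2=(\tilde q-tq_0)/(1-t)$.

Let $\{q_1\le1\}$ be the ellipsoid of least volume containing $Z$.
Its contact set with $Z$ spans $\R^3$, so it is diagonal.
Among the spanning diagonal subsets $Z'$ of this contact set, choose one for which $\mathcal L=\operatorname{span}\{x\otimes x\mid x\in Z'\}$ has least dimension.
Let $\mathcal C$ be the closed convex cone generated by these $x\otimes x$.

We show that $\mathcal C$ contains every positive semidefinite element of $\mathcal L$ (such cones are studied in \cite{Hi}).
If it did not, a segment from a relative interior point of $\mathcal C$ to a missing element would meet the relative boundary at a positive definite matrix.
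A supporting functional there is a quadratic form $r\le0$ on $Z'$, not identically zero on $Z'$, whose zero set in $Z'$ spans $\R^3$.
This zero set is the contact set of $q_1+\eps r$ for small $\eps>0$.
Hence it is diagonal, contrary to minimality.

A rank-one element of $\mathcal C$ is a multiple of a generator.
Consequently $Z'$ consists of \emph{all} points of $\{q_1=1\}$ at which the forms in $\mathcal L^\perp$ vanish.
One of these forms is $q_1-q_0\neq0$.
Also $Z'$ is infinite, since otherwise its convex hull would have a two-dimensional face, contrary to Lemma \ref{lem:caps}$(i)$.

If $q_1-q_0$ is nondegenerate, then every form in $\mathcal L^\perp$ vanishes at infinitely many points of this conic, and hence on all of it.
Thus $Z'=\{q_0=q_1=1\}$, and each nonempty $I_p$ is a whole vertical chord of the ellipsoid.
The midpoints of these chords depend linearly on $p$.

If $q_1-q_0$ is degenerate, then some plane through $0$ contains infinitely many points of $Z'$.
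All forms in $\mathcal L^\perp$ vanish on this plane.
As $q_0=q_1$ there, it is the graph of a linear $l$, and $(p,l(p))\in Z'$ whenever $|p|=1$.
This point lies on the boundary of the ellipsoid, so $l(p)$ is an endpoint of $I_p$.

\paragraph{(3) Conclusion.}
The lemma is trivial if $U$ has rank at most one or $F$ lies in a line.
Otherwise we may assume that $q(p)=|p|^2$ and that $F$ is a spanning subset of the unit circle.
The adjoint $\pi=U^*$ has norm at most one.
For $p\in F$ we have $J(Up)=\{x\in B_{Y^*}\mid\pi x=p\}$, which is a segment or a point by Lemma \ref{lem:caps}$(i)$.

For $\eta\in Y$, the set $\{(\pi x,\inner x\eta)\mid x\in B_{Y^*},\ |\pi x|=1\}$ is diagonal by part (1).
Either it lies in the graph of a linear function, or part (2) applies.
In both cases we can choose, for each $p\in F$, an endpoint or the midpoint $x_p$ of $J(Up)$ so that $p\mapsto\inner{x_p}\eta$ extends to a linear function.
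There are finitely many such choices $(x_p)_{p\in F}$, and each works for a linear subspace of vectors $\eta$.
These subspaces cover $Y$, so one of them is $Y$.
The corresponding choice extends to the required map $\Lambda$.
\end{proof}

Ellipses with well-distributed contact points always exist, by a topological obstruction of the kind used by Auerbach, Mazur and Ulam \cite{AMU}.
We write $p\cdot p'$ for the Euclidean inner product.

\begin{lemma}\label{lem:plane}
Let $Y\in\cY$ and let $U\colon\R^3\to Y$ be linear.
There are a plane $\Pi\subset\R^3$, a finitely supported probability measure $\mu$ on its unit circle, and a linear map $\Lambda\colon\Pi\to Y^*$ such that $\Lambda p\in J(Up)$ for $p\in\operatorname{supp}\mu$ and
\begin{equation}\label{eq:design}
\int(p\cdot p')^2\,d\mu(p)=\frac12,\qquad\int(p\cdot p')^4\,d\mu(p)=\frac38\qquad\text{for all unit }p'\in\Pi.
\end{equation}
\end{lemma}
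\begin{proof}
For $n\in S^2$, consider the probability measures on the unit circle of $n^\perp$ that satisfy the first condition in \eqref{eq:design}.
Let $M(n)$ be the set of those maximizing $\int\norm{Up}^2d\mu$.
Regard $n^\perp=T_nS^2$ as a complex line.
The moments $\int p^{\otimes4}d\mu$, for $\mu\in M(n)$, form a nonempty compact convex subset of $(T_nS^2)^{\otimes4}$, which is upper semicontinuous in $n$.

If this set never contained $0$, separation and a partition of unity would give a nowhere vanishing continuous section of $(TS^2)^{\otimes4}$.
This is impossible, as that bundle has Euler number $8$.
So on some plane $\Pi$, a maximizer $\mu$ has $\int e^{2i\vartheta}d\mu=\int e^{4i\vartheta}d\mu=0$, where $\vartheta$ is the polar angle.
This is \eqref{eq:design}.

The maximum of $\int\norm{Up}^2d\mu'$ over positive measures on the circle with $\int p\otimes p\,d\mu'=A$ is a concave, positively homogeneous function of the positive semidefinite matrix $A$.
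A supergradient at $A=\frac12\mathrm{Id}$ is a quadratic form $q$ with $q(p)\ge\norm{Up}^2$ on $\Pi$ and with equality on $\operatorname{supp}\mu$.
By Carath\'eodory's theorem, we may replace $\mu$ by a measure on a finite subset of its support that still satisfies \eqref{eq:design}.
Now apply Lemma \ref{lem:linear}.
\end{proof}

Let $t_m(Y)$ and $c_m(Y)$ be the constants defined like $\tau(Y)$ and $\gamma(Y)$, but with random signs in place of Gaussian variables and with at most $m$ vectors.
Both are submultiplicative in $m$ \cite[Chapter 13]{MS}.

\begin{lemma}\label{lem:exponents}
For each $\eps>0$ there is $C_\eps$ such that $t_m(Y),c_m(Y)\le C_\eps m^\eps$ for all $Y\in\cY$ and all $m$.
\end{lemma}
\begin{proof}
We first show that, for $s\ne2$, not all the spaces $\ell_s^n$ belong to $\cY$.
For $s\in\{1,\infty\}$ this follows from Lemma \ref{lem:caps}$(i)$.
For $1<s<\infty$, define $U\colon\mathbb C\to\ell_s^n$ by $Uz=(\operatorname{Re}ze^{2\pi ik/n})_{k=0}^{n-1}$.
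The maximizers of $\norm{Uz}$ on the unit circle include the vertices of a regular $n$-gon.
If $\ell_s^n\in\cY$, then Lemma \ref{lem:linear} shows that $\operatorname{sign}(\operatorname{Re}z)|\operatorname{Re}z|^{s-1}$ agrees with a linear function on these vertices.
If this holds for all $n$, it holds on the whole circle, and so $s=2$.

Suppose now that $Y_k\in\cY$ and $\sup_mm^{-\eps}\max\{t_m(Y_k),c_m(Y_k)\}\to\infty$.
Every finite-dimensional subspace of an ultraproduct of the $Y_k$ belongs to $\cY$.
By Theorem \ref{thm:mp}, the ultraproduct has every type below $2$ and every cotype above $2$.
Its constants $t_m,c_m$ are therefore less than $m^\eps$ for some fixed $m\geq2$, and the same holds for infinitely many $Y_k$.
For those $k$, submultiplicativity gives $t_n(Y_k),c_n(Y_k)\le(mn)^\eps$ for all $n$, a contradiction.
\end{proof}

It remains to remove the $\eps$.
In the spirit of Maurey's empirical method, we interpolate between a family of vectors and its Gaussian sum by random samples of increasing size.
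The difficulty is that a constant factor lost at each size would accumulate.
We therefore put all sizes into one random operator and apply Lemma \ref{lem:plane} only once.
Consecutive sizes can then be compared with summable errors.

\begin{lemma}\label{lem:type}
The constants $\tau(Y)$ and $\gamma(Y)$ are bounded uniformly over $Y\in\cY$.
\end{lemma}
\begin{proof}
Let $Y\in\cY$ and $\tau=\tau(Y)\ge1$, and let $(y_\omega)_{\omega\in\Omega}$ be a finite family of nonzero vectors in $Y$.
Define a probability measure $\nu$ on $\Omega$, a function $v\colon\Omega\to Y$ and a number $\Theta\le1$ by
\[
\nu(\omega)=\frac{\norm{y_\omega}^2}{\sum_{\omega'}\norm{y_{\omega'}}^2},\qquad
v(\omega)=\frac{y_\omega}{\tau\norm{y_\omega}},\qquad
\Theta=\frac{\E\norm{\sum_\omega g_\omega y_\omega}^2}{\tau^2\sum_\omega\norm{y_\omega}^2}.
\]
We show that each of the following cases is impossible for a sufficiently large integer $j_0$:
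\begin{enumerate}
\item[(A)] $\tau\ge4^{j_0}$ and $\Theta\ge1/2$;
\item[(B)] $\tau\le C_0$ and $\Theta\le4^{-j_0}$.
\end{enumerate}
The threshold for $j_0$ will be universal in (A) and will depend only on $C_0$ in (B).
Excluding (A) bounds $\tau$ by a universal $C_0$, and excluding (B) then bounds $\gamma$.

Assume (A) or (B).
For $f\colon\Omega\to Y$ and a measure $\nu'$ on $\Omega$, put
\[
\sigma_{\nu'}(f)=\sup_{x\in B_{Y^*}}\Big(\int\inner xf^2d\nu'\Big)^{1/2}.
\]
In both cases $\sigma_\nu(v)\le\min\{1/\tau,\Theta^{1/2}\}\le2^{-j_0}$.
Put $\kappa=\theta/240$, with $\theta$ from Lemma \ref{lem:caps}.
When discussing an index $j\ge j_0$, we write $N=2^j$, and $a\lesssim b$ means $a\le Cj^Cb$.

\paragraph{(1) Removing low-dimensional parts.}
Choose an orthonormal basis $h_1,h_2,\dots$ of $L_2(\nu)$ successively, so that $z_k=\int h_kv\,d\nu$ has maximal norm at each step.
Set $h_k=0$ and $z_k=0$ for $k>|\Omega|$.
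Then $v=\sum_kh_kz_k$ and $\E\norm{\sum_kg_kz_k}^2=\Theta\le1$.
Gaussian averages dominate sign averages up to a constant, so Lemma \ref{lem:exponents} with $\eps=1/6$ gives $\norm{z_k}\le Ck^{-1/3}$.
By the choice of the basis, $\sigma_\nu(\sum_{k>M}h_kz_k)=\norm{z_{M+1}}$.

Put $f_{j_0}=v$.
For $j>j_0$, put $M=\lceil N^{12\kappa}\rceil$ and
\[
f_j=v-\mathbf 1_{O_j}\sum_{k\le M}h_kz_k,\qquad O_j=\Big\{\sum_{k\le M}h_k^2\le M^2\Big\}.
\]
Since $\nu(\Omega\setminus O_j)\le1/M$, we have $\sigma_\nu(f_j)^2\le\norm{z_{M+1}}^2+1/M$.
Also $\norm{f_j}_\infty\le1+M\sigma_\nu(v)$.
Thus, for all $j\ge j_0$,
\begin{equation}\label{eq:fj}
\norm{f_j}_\infty\le CN^{12\kappa},\qquad\sigma_\nu(f_j)\le CN^{-4\kappa}.
\end{equation}
The values of $d_j\coloneqq f_j-f_{j+1}$ span a space of dimension at most $CN^{12\kappa}$.
Fix $j_1>j_0$ with $f_{j_1}=0$.

\paragraph{(2) The random operator.}
Put $\delta_{j_0}=1$, $\delta_j=2^{-\kappa j}$ for $j>j_0$, and $\lambda_j=\delta_j^22^j$.
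For $j_0\le j\le j_1$, let $(\omega_i,\mathbf g_i)_{i\in I_j}$ be a Poisson sample of mean size $\lambda_j$.
Here $\omega_i$ has law $\nu$, and $\mathbf g_i$ is a standard Gaussian vector in $\R^3$.
Take further standard Gaussian vectors $\mathbf g_\omega\in\R^3$ for $\omega\in\Omega$, with everything independent.
Let $\nu_j$ be the measure placing mass $1/\lambda_j$ at each $\omega_i$, $i\in I_j$.
For a vector or scalar function $f$ on $\Omega$, define linear maps on $\R^3$ by
\[
W_j(f)p=\lambda_j^{-1/2}\sum_{i\in I_j}(\mathbf g_i\cdot p)f(\omega_i),\qquad
W(f)p=\sum_{\omega\in\Omega}\nu(\omega)^{1/2}(\mathbf g_\omega\cdot p)f(\omega).
\]
Our operator is
\[
U=G+S+R,\qquad G=W(v),\quad S=W_{j_0}(v),\quad R=\sum_{j_0<j\le j_1}\delta_jW_j(v).
\]
By the definition of $\tau$, we have $\E\norm{W_j(v)},\E\norm G\le3$.
Hence $\E\norm U\le C$ and $\E\norm R\le C2^{-\kappa j_0}$.
Moreover $\E\norm S\le3\cdot2^{-j_0}$ in case (A), by the triangle inequality, and $\E\norm G\le3\cdot2^{-j_0}$ in case (B).

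For $k\in\{j,j+1\}$ we have $N^{3/4}\le\lambda_k\le2N$.
The difference of two independent copies of a Poisson process is a Poisson process of doubled intensity with random signs.
So symmetrization, Lemma \ref{lem:exponents} with $\eps=1/6$, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lln}
\E\norm[\Big]{\int f\,d(\nu_k-\nu)}\le CN^{-1/4}\Big(\int\norm f^2d\nu\Big)^{1/2}.
\end{equation}
The contraction principle \cite[Theorem 4.12]{LT} states that applying a function with Lipschitz constant $b$, vanishing at $0$, to each coefficient of a sign process multiplies the expected supremum of its absolute value by at most $2b$.
Applying it to $t\mapsto t^2$, the same argument yields
\[
\E\sup_{x\in B_{Y^*}}\Big|\int\inner xf^2d(\nu_k-\nu)\Big|\le CN^{-1/4}\norm f_\infty^2 .
\]

From now on we discard, for each $j$, a bounded number of events of probability $O(j^{-2})$.
What remains is called the \emph{good event}; it has probability $1-O(1/j_0)$.
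By Markov's inequality, Gaussian tail bounds and \eqref{eq:fj}, we may assume that on it, for $j_0\le j<j_1$ and $k\in\{j,j+1\}$,
\begin{equation}\label{eq:good}
\norm U\lesssim1,\qquad\tfrac12\lambda_k\le|I_k|\le2\lambda_k,\qquad\max_{i\in I_k}|\mathbf g_i|\lesssim1,\qquad\sigma_{\nu_k}(f_j)\lesssim N^{-4\kappa}.
\end{equation}
We may also assume, with $j=j_0$, that $\norm R\lesssim2^{-\kappa j_0}$ and $\min\{\norm S,\norm G\}\lesssim2^{-j_0}$.

\paragraph{(3) A uniform estimate.}
The plane in Lemma \ref{lem:plane} depends on $U$, so we need estimates that hold in all directions at once.
Let $\zeta(a)\in Y$ be a random vector indexed by $a=p\in S^2$ or by $a=(p,p',r)\in S^2\times S^2\times[0,\frac12]$.
Let $\eps=N^{-b}$ with a universal $b>0$.
Assume the following.
\begin{itemize}
\item For each $a$ there are a $\sigma$-field $\mathcal F_a$ and $\mathcal F_a$-measurable $\xi_a\in Y$ and $s_a\ge0$ such that, given $\mathcal F_a$, each $\inner x{\zeta(a)}$ is centred and subgaussian with variance proxy $s_a^2\norm x^2$.
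\item On the good event, $\norm{Up-\xi_a}\lesssim\eps$ and $s_a\lesssim s$ for all $a$, and the supremum norm and Lipschitz constant of $\zeta$ are $\lesssim B$.
\end{itemize}
Then, after discarding an event of probability $O(j^{-2})$,
\begin{equation}\label{eq:uniform}
|\inner x{\zeta(a)}|\lesssim s+B\eps^\theta\qquad\text{for all $a$ and all }x\in J(Up).
\end{equation}

Indeed, take an $\eps$-net of $O(\eps^{-5})$ parameters.
For each net point $a_0$, apply Lemma \ref{lem:caps}$(ii)$ at $\xi_{a_0}$, after scaling by a factor $Cj^C$.
This gives $O(\eps^{-2})$ centres $x_0$ of norm $\lesssim1$.
They can be chosen $\mathcal F_{a_0}$-measurably, by first rounding $\xi_{a_0}$ to a countable dense set.
A union bound shows that, outside an event of probability $2^{-j}$, all these pairs satisfy $|\inner{x_0}{\zeta(a_0)}|\le C\sqrt j\,s_{a_0}\norm{x_0}$.
Finally, every pair $(a,x)$ in \eqref{eq:uniform} has $|a-a_0|\le\eps$ and $\norm{x-x_0}\lesssim\eps^\theta$ for one of the pairs $(a_0,x_0)$.

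\paragraph{(4) Three applications.}
Fix $j_0\le j<j_1$, and let $\varphi_s$ be the centred Gaussian density of variance $s$.
For $0\le r\le\frac12$, put
\begin{gather*}
\alpha_r(t)=-\frac{\varphi_{1-r}'(t)}{\varphi_1(t)}=(1-r)^{-3/2}\,t\,e^{-rt^2/(2(1-r))},\\
V(p,r)=\delta_j^{-1}\lambda_j^{-1/2}\sum_{i\in I_j}\alpha_r(\mathbf g_i\cdot p)f_j(\omega_i).
\end{gather*}
The functions $\alpha_r$ are uniformly Lipschitz, $\alpha_0(t)=t$, and Gaussian integration gives
\begin{equation}\label{eq:mehler}
\E\,\alpha_r\big(\rho t+\sqrt{1-\rho^2}\,g\big)=\rho\,\alpha_{\rho^2r}(t)\qquad(|\rho|\le1).
\end{equation}
Writing $\rho=p\cdot p'$, define
\begin{align*}
\zeta_1(p,p',r)&=V(p',r)-\rho V(p,\rho^2r),\\
\zeta_2(p)&=V(p,\tfrac12)-\delta_{j+1}^{-1}W_{j+1}(f_j)p,\\
\zeta_3(p)&=\delta_{j+1}^{-1}W_{j+1}(d_j)p-W(d_j)p.
\end{align*}
We claim that on the good event, for all values of the parameters and all $x\in J(Up)$,
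\begin{equation}\label{eq:three}
|\inner x{\zeta_1}|+|\inner x{\zeta_2}|+|\inner x{\zeta_3}|\lesssim N^{-2\kappa}.
\end{equation}
By \eqref{eq:fj} and \eqref{eq:good}, the supremum norms and Lipschitz constants of $V,\zeta_1,\zeta_2$ are $\lesssim N$.
For $\zeta_1$ and $\zeta_2$ we use part (3) with $B=N$, $\eps=N^{-2/\theta}$ and $\xi_a=Up$.

For $\zeta_1$, condition on everything except the components orthogonal to $p$ of the $\mathbf g_i$, $i\in I_j$.
This determines $Up$.
By \eqref{eq:mehler}, $\inner x{\zeta_1}$ is a sum of independent centred Lipschitz functions of Gaussian variables.
So we may take $s_a=C\delta_j^{-1}\sigma_{\nu_j}(f_j)\lesssim N^{-3\kappa}$.

For $\zeta_2$, put $t_i=2^{-k/2}\mathbf g_i\cdot p$ for $i\in I_k$, where $k\in\{j,j+1\}$.
These two samples contribute $\sum_it_iv(\omega_i)$ to $Up$.
Condition on the pooled collection of pairs $(\omega_i,t_i)$, without their labels $k$, and on the other summands of $U$.
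This determines $Up$.
By the marking property of Poisson processes, the labels are conditionally independent, and label $k$ has probability proportional to $\lambda_k\varphi_{2^{-k}}(t_i)$.
The coefficient of $f_j(\omega_i)$ in $\zeta_2(p)$ is
\[
-\frac{\varphi'_{2^{-j-1}}(t_i)}{\lambda_j\varphi_{2^{-j}}(t_i)}\ \text{ for label }j,\qquad
\frac{\varphi'_{2^{-j-1}}(t_i)}{\lambda_{j+1}\varphi_{2^{-j-1}}(t_i)}\ \text{ for label }j+1.
\]
It has conditional mean zero and absolute value at most $CN^{2\kappa}|t_i|$.
On the good event $|t_i|\lesssim N^{-1/2}$, so Hoeffding's lemma and \eqref{eq:good} allow us to take
\[
s_a^2=CN^{4\kappa}\sup_{x\in B_{Y^*}}\sum_it_i^2\inner x{f_j(\omega_i)}^2\lesssim N^{-4\kappa}.
\]

For $\zeta_3$, write $d_j=\sum_{l=1}^mu_lw_l$, where the $u_l$ are orthonormal in $L_2(\nu)$, $m\le CN^{12\kappa}$, and $w_l\in Y$ has norm at most $\sigma_\nu(d_j)\le C$.
Then $\zeta_3=\sum_lZ_lw_l$, where $Z_l=\delta_{j+1}^{-1}W_{j+1}(u_l)-W(u_l)$.
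By Markov's inequality we may take $B=N^{13\kappa}$.

Given all the sample points $\omega_i$, the pair $(U,Z)$ is jointly Gaussian.
Its values at the three coordinate vectors of $\R^3$ are independent and identically distributed.
At each of them, the covariance matrix $\Sigma$ of $(Z_l)_l$ satisfies $\Sigma\succeq\mathrm{Id}$, and the covariance of $Z_l$ with $U$ is $b_l=\int u_lv\,d(\nu_{j+1}-\nu)$.
Hence $U'=U-\sum_l(\Sigma^{-1}Z)_lb_l$ is conditionally independent of $Z$, and \eqref{eq:lln} gives
\[
\E\norm{U-U'}\le\sqrt3\sum_l\E\norm{b_l}\le CN^{12\kappa-1/4}\le CN^{-1/5}.
\]
We add $\norm{U-U'}\lesssim N^{-1/5}$ to the good event and condition on the sample points and on $U'$.
Part (3) applies with $\xi_a=U'p$, $\eps=N^{-1/5}$ and
\[
s_a=\delta_{j+1}^{-1}\sigma_{\nu_{j+1}}(d_j)+\sigma_\nu(d_j)\lesssim N^{-3\kappa}.
\]
As $B\eps^\theta=N^{-35\kappa}$, this completes the proof of \eqref{eq:three}.

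\paragraph{(5) Comparing consecutive samples.}
Fix an outcome in the good event, and take $\Pi,\mu,\Lambda$ from Lemma \ref{lem:plane}.
On $\operatorname{supp}\mu$ we have $\norm{\Lambda p}=\norm{Up}\le\norm U$.
Define the linear functionals
\[
A_j(f)=\delta_j^{-1}\int\inner{\Lambda p}{W_j(f)p}\,d\mu(p),\qquad A(f)=\int\inner{\Lambda p}{W(f)p}\,d\mu(p).
\]
For a fixed $j$, put $w(p,r)=\inner{\Lambda p}{V(p,r)}$.
By \eqref{eq:design} and linearity, $\Lambda p'=2\int\rho\,\Lambda p\,d\mu(p)$.
The bound for $\zeta_1$ therefore gives
\[
\Big|w(p',r)-\int2\rho^2w(p,\rho^2r)\,d\mu(p)\Big|\lesssim N^{-2\kappa}\qquad(p'\in\operatorname{supp}\mu).
\]
By \eqref{eq:design}, $2\rho^2d\mu(p)$ is a Markov kernel with stationary measure $\mu$, and the mean of $\rho^2$ under it is $3/4$.
Run this chain from $p_0\sim\mu$, and put $r_0=\frac12$ and $r_{k+1}=(p_k\cdot p_{k+1})^2r_k$.
Then $\E r_{5j}\le(3/4)^{5j}\le N^{-2}$.
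We iterate the last estimate $5j$ times and use $|w(p,r)-w(p,0)|\lesssim Nr$.
This yields
\[
\Big|\int w(p,\tfrac12)\,d\mu-\int w(p,0)\,d\mu\Big|\lesssim N^{-2\kappa}.
\]
The second integral is $A_j(f_j)$.
Together with the bounds for $\zeta_2$ and $\zeta_3$, we obtain
\[
|A_j(f_j)-A_{j+1}(f_j)|+|A_{j+1}(d_j)-A(d_j)|\lesssim N^{-2\kappa}.
\]
Since $A_{j+1}(f_j)=A_{j+1}(f_{j+1})+A_{j+1}(d_j)$, $f_{j_0}=v$ and $f_{j_1}=0$, summing over $j$ gives
\begin{equation}\label{eq:telescope}
|A_{j_0}(v)-A(v)|\le Cj_0^C2^{-2\kappa j_0}.
\end{equation}

\paragraph{(6) The contradiction.}
In this part $j=j_0$.
Since $\min\{\norm S,\norm G\}\lesssim2^{-j_0}$, one of $A_{j_0}(v)$ and $A(v)$ has absolute value $\lesssim2^{-j_0}$.
By \eqref{eq:telescope}, both have absolute value $\lesssim2^{-2\kappa j_0}$.
Hence
\[
\int\norm{Up}^2d\mu=\int\inner{\Lambda p}{Up}\,d\mu=A(v)+A_{j_0}(v)+\int\inner{\Lambda p}{Rp}\,d\mu\lesssim2^{-\kappa j_0},
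\]
and so
\begin{equation}\label{eq:small}
\min_{p\in S^2}\norm{(G+S)p}\lesssim2^{-\kappa j_0/2}.
\end{equation}

On the other hand, given the sample points, the vectors $(G+S)p$ with $p\in S^2$ all have the same centred Gaussian law.
Let $\bar m$ be their conditional expected norm.
The conditional standard deviation of $\inner x{(G+S)p}$, for $x\in B_{Y^*}$, is at most $\sigma_\nu(v)+\sigma_{\nu_{j_0}}(v)\lesssim2^{-4\kappa j_0}$.
We apply Gaussian concentration on a $2^{-j_0}$-net of $S^2$ and use $\norm{G+S}\lesssim1$.
After discarding one more event, we get
\[
\min_{p\in S^2}\norm{(G+S)p}\ge\bar m-Cj_0^C2^{-4\kappa j_0}.
\]
By Jensen's inequality, $\bar m$ is at least the conditional expected norm of each of $Gp$ and $Sp$.
Recall that first and second moments of Gaussian sums are equivalent.
In case (A) this gives $\bar m\ge c\,\Theta^{1/2}\ge c$.
In case (B), the cotype bound of Lemma \ref{lem:exponents} with $\eps=\kappa/4$, applied to $Sp$, gives $\bar m\ge c\,2^{-\kappa j_0/4}/C_0$.
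For large $j_0$ the good event is nonempty, and either bound contradicts \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $X$ has $(E_1)$ for continuous cubic forms.
By Lemma \ref{lem:cubic}, $\norm T=[T]$ for every bounded symmetric trilinear form on $X$.
If $Y$ is a finite-dimensional subspace of $X^*$, then $Y^*$ is isometric to a quotient of $X$.
Pulling a form back from a quotient preserves both $\norm T$ and $[T]$, so $Y\in\cY$.
By Lemma \ref{lem:type}, $\tau(X^*)$ and $\gamma(X^*)$ are bounded by universal constants.
Theorem \ref{thm:kw} shows that $X^*$, and hence $X$, is within a universal distance of a Hilbert space.
\end{proof}

\section{Final remarks}

The proof gives no explicit value of $K$, because Lemmas \ref{lem:caps} and \ref{lem:exponents} use compactness.
If $H_1$ and $H_2$ are nonzero, the space in Theorem \ref{thm:examples}$(ii)$ contains $\ell_1^2$, so $K\ge\sqrt2$.
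We do not know whether $\sqrt2$ is the optimal value.
An isometric classification of the spaces with $(E_1)$ also remains open; Lemmas \ref{lem:caps} and \ref{lem:linear} give necessary conditions for it.

\end{document}
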